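\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{goal}[theorem]{Goal}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y_T}

\title{A criterion for mixing null and approximate controllability\\ in heat systems with analytic coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a system of Dirichlet heat equations with equal diffusion coefficients, coupled by a matrix $V(x)$. We ask that the final state take its values exactly in a subspace $E$, while approximating an arbitrary $E$-valued target. Assume that the dimension is at least two, that $V$ is real-analytic, and that the control region avoids an analytic piece of the boundary with nonzero Gauss curvature, across which $V$ extends analytically. We prove that a null-controllable system then has this mixed property if and only if the subspaces $e^{tV(x)}E$ do not depend on $x$. Under the same assumptions, and for controllability in arbitrary time, this condition is exactly what has to be added to Lissy's necessary conditions for a mixed range inclusion. We also give two obstructions that apply to non-analytic couplings.
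\end{abstract}

\section{Introduction}

In this note we determine, for a class of coupled heat equations, when some components of the state can be brought exactly to rest while the others are brought close to an arbitrary target. Lissy \cite{L} characterized such mixed properties for abstract operators, by combining Douglas' theorem \cite{D} with its approximate counterpart. He showed that the exact and the approximate requirements can each be achievable without being achievable together. His counterexample is made of a diagonal operator and a rank-one operator, whereas the two requirements are compatible for the heat system that he treats. This leaves two questions: does the gap occur for such systems of partial differential equations, and which condition on the coefficients closes it?

We answer both for systems $\partial_tw=\Delta w+V(x)w+\mathbf 1_\omega Bh$ of any size, with analytic $V$, in dimension $d\geqslant2$, provided that a curved analytic piece of the boundary is left uncontrolled (hypothesis (H) below). Let $E$ be the subspace in which the final state must take its values. The missing condition is that the equations $\dot v=V(x)v$ move $E$ in the same way at all points $x$ (Theorem \ref{th:main}). It is very restrictive. For two equations, either the component brought to rest does not feel the other one, or $V$ is constant up to a scalar potential. If the condition fails, no choice of $B$ or of the control time helps. Propositions \ref{collapse} and \ref{rough} give obstructions which do not assume analyticity.

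Mixed properties go back at least to Zuazua's work on thermoelasticity \cite{Z}, and they arise in desensitizing control \cite{ELP}. Davron, Lissy and Marx \cite{DLM} recently deduced one from \cite{L} for a one-dimensional heat--wave cascade. These are positive results for particular systems. For the exact requirement alone, Ammar Khodja, Chouly and Duprez \cite{ACD} found a rank condition for constant matrices, and gave positive and negative one-dimensional examples with a space-dependent coupling. Our obstruction is of another kind, since it affects fully null-controllable systems. It is a property of the reachable states near the uncontrolled boundary, so it is absent from the setting of \cite{ET}, where reachable states for holomorphic potentials are studied in a ball controlled from its whole boundary. We know of no earlier necessary and sufficient condition on a space-dependent coupling for the mixed problem.

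Several tools are classical: the passage from a parabolic to an elliptic equation by adding a variable \cite{LO,Lin}, the analytic Goursat problem and Holmgren's lens-shaped domains \cite[Chapter V]{H}, and the transport equations of heat kernel expansions. The main point is Lemma \ref{key}, which turns density in $L^2$ into identities between derivatives of arbitrary order on the boundary.

\subsection{The mixed control problem}

Let $\Omega\subset\R^d$ be a bounded connected open set of class $C^2$ and $\omega\subset\Omega$ a nonempty open set. Let $V\in L^\infty(\Omega;\R^{n\times n})$ and $B\in L^\infty(\Omega;\R^{n\times n'})$. We consider
\begin{equation}\label{sys}
\left\{\begin{array}{rcll}
\partial_tw&=&\Delta w+V(x)w+\mathbf 1_\omega Bh&\text{in }(0,T)\times\Omega,\\
w&=&0&\text{on }(0,T)\times\partial\Omega,\\
w(0)&=&w^0&\text{in }\Omega,
\end{array}\right.
\end{equation}
with $w^0\in L^2(\Omega)^n$ and $h\in L^2((0,T)\times\Omega)^{n'}$. We write $L=\Delta+V$ for the differential expression, $S(t)$ for the analytic semigroup generated by its Dirichlet realization, and $\mathcal R(\cdot)$ for the range of an operator. Fix a subspace $E\subset\R^n$, and let $P$ and $Q$ be the orthogonal projections onto $E$ and $E^\perp$.

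\begin{goal}\label{goal}
Given any $w^0\in L^2(\Omega)^n$, $w^T\in L^2(\Omega;E)$ and $\varepsilon>0$, find $h$ such that
$$Qw(T)=0\qquad\text{and}\qquad\|Pw(T)-w^T\|_{L^2}\leqslant\varepsilon.$$
\end{goal}

This is the abstract problem of \cite{L} for the operator $(w^0,w^T)\mapsto S(T)w^0-w^T$ and the input map of \eqref{sys}.

\subsection{Necessary conditions}

System \eqref{sys} is \emph{null-controllable} at time $T$ if $w(T)=0$ can be achieved from every $w^0$, and \emph{partially null-controllable} if $Qw(T)=0$ can. It is \emph{approximately controllable} if the states reached from $0$ are dense in $L^2(\Omega)^n$. We set
$$\Y=\{w(T):\ w\text{ solves \eqref{sys} for some }(w^0,h),\ Qw(T)=0\}\subset L^2(\Omega;E).$$

\begin{proposition}\label{nec}
If Goal \ref{goal} holds at time $T$, then \eqref{sys} is partially null-controllable and approximately controllable at time $T$, and $\Y$ is dense in $L^2(\Omega;E)$. Conversely, if \eqref{sys} is null-controllable at time $T$ and $\Y$ is dense, then Goal \ref{goal} holds at time $T$.
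\end{proposition}

The two controllability properties in the first assertion are the necessary conditions of \cite[Proposition 1.5]{L}.

\begin{proof}
In the first assertion, only approximate controllability needs a proof. Let $R$ be the space of states reached from $0$. Goal \ref{goal} gives $L^2(\Omega;E)\subset\overline R$ and $\mathcal R(S(T))\subset R+L^2(\Omega;E)\subset\overline R$. The operator $S(T)$ has dense range since the semigroup is analytic.

For the converse, a state reached from $\tilde w^0$ is also reached from $w^0$, by adding a null control for $w^0-\tilde w^0$.
\end{proof}

\section{Main result}

Our hypothesis is the following.

\begin{itemize}
\item[(H)] $d\geqslant2$, $V$ is real-analytic in $\Omega$, and there is a point $x_0\in\partial\Omega\setminus\overline\omega$ near which $\partial\Omega$ is real-analytic, its principal curvatures are all nonzero, and $V$ extends analytically.
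\end{itemize}

We put $V_0=V(x_0)$ and $\operatorname{ad}_{V_0}M=V_0M-MV_0$.

\begin{theorem}\label{th:main}
Assume (H) and let $T>0$. Then the three properties below are equivalent.
\begin{itemize}
\item[(i)] (density) $\Y$ is dense in $L^2(\Omega;E)$.
\item[(ii)] (uniform transport of $E$) For each $t\in\R$, the subspace $e^{tV(x)}E$ does not depend on $x\in\Omega$.
\item[(iii)] (commutator condition) $Q\operatorname{ad}_{V_0}^k(V(x)-V_0)P=0$ for all $x\in\Omega$ and $0\leqslant k<n^2$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(a)] If \eqref{sys} is null-controllable at time $T$, then Goal \ref{goal} holds at time $T$ if and only if (ii) holds.
\item[(b)] Goal \ref{goal} holds at every positive time if and only if \eqref{sys} is partially null-controllable and approximately controllable at every positive time, and (ii) holds.
\end{itemize}
\end{theorem}

\begin{remark}
If $d\geqslant2$, $\partial\Omega$ is analytic and $V$ is analytic near $\overline\Omega$, then (H) only says that $\partial\Omega\not\subset\overline\omega$. Indeed, on each component of $\partial\Omega$, the Gauss curvature is nonzero at a point farthest from the origin, hence on a dense open subset.
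\end{remark}

The difficult implication is from (i) to (iii), and we prepare it with several lemmas. Under (H), $\Gamma$ denotes a small open piece of $\partial\Omega$ around $x_0$. We use analytic normal coordinates $(x',\rho)$ near $\Gamma$, where $x'\in\Gamma$ and $\rho$ is the signed distance to $\partial\Omega$, positive in $\Omega$. We put $\nu=\nabla\rho$ and
\begin{equation}\label{W}
W(t,x)=e^{-tV_0}(V(x)-V_0)e^{tV_0}=\sum_{k\geqslant0}t^kW_k(x),\qquad W_k=\frac{(-1)^k}{k!}\operatorname{ad}_{V_0}^k(V-V_0).
\end{equation}
Thus $w=e^{tV_0}v$ solves $\partial_tw=Lw$ if and only if $\partial_tv=\Delta v+Wv$.

The first lemma does not use (H).

\begin{lemma}\label{lift}
Let $\bar x\in\overline\Omega\setminus\overline\omega$. There are a ball $\mathbb B$ centered at $\bar x$ and $K>0$ such that, for every solution of \eqref{sys}, the state $f=w(T)$ satisfies $L^kf=0$ on $\partial\Omega\cap\mathbb B$ and
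\begin{equation}\label{gev}
\|L^kf\|_{H^1(\Omega\cap\mathbb B)}\leqslant K^{2k+1}(2k)!\,(\|w^0\|+\|h\|)
\end{equation}
for all $k\geqslant0$. Consequently,
$$F(s,x)=\sum_{k\geqslant0}\frac{(-1)^ks^{2k}}{(2k)!}L^kf(x)$$
is an $H^1$ solution of $(\partial_s^2+L)F=0$ in $\{|s|<1/(2K)\}\times(\Omega\cap\mathbb B)$, which vanishes for $x\in\partial\Omega$.
\end{lemma}

\begin{proof}
Extend $h$ by $0$ after time $T$. Set $\mathcal C_\sigma=(T-\sigma,T+\sigma)\times(\Omega\cap\mathbb B(\bar x,\sigma))$, and take $r$ with $3r<\min(1,T,\operatorname{dist}(\bar x,\omega))$. If $\partial_tv=Lv$ in $\mathcal C_\sigma$ and $v=0$ on $\partial\Omega$, the usual local energy estimates give
$$\eta\|\nabla v\|_{L^2(\mathcal C_{\sigma-\eta})}+\eta^2\|\partial_tv\|_{L^2(\mathcal C_{\sigma-\eta})}\leqslant C\|v\|_{L^2(\mathcal C_\sigma)},\qquad0<\eta<\sigma\leqslant3r.$$
Since $V$ does not depend on $t$, difference quotients show that $\partial_tv$ is again such a solution. Iterating $k$ times with $\eta=r/k$, we find
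$$\|\partial_t^kw\|_{L^2(\mathcal C_{2r})}\leqslant(Ck^2/r^2)^k\|w\|_{L^2(\mathcal C_{3r})}.$$
Apply the gradient estimate to $\partial_t^kw$ and $\partial_t^{k+1}w$, and take the trace at $t=T$. As $\partial_t^kw(T)=L^kf$, this gives \eqref{gev} with $\mathbb B=\mathbb B(\bar x,r)$. The series can then be differentiated term by term.
\end{proof}

\begin{lemma}\label{wave}
Assume (H) and let $\bar x\in\Gamma$. There is a ball centered at $(0,\bar x)$ in $\R^{1+d}$, independent of $(w^0,h)$, in which $f=w(T)$ extends analytically and the problem
\begin{equation}\label{U}
\partial_t^2U=LU,\qquad U(0,\cdot)=0,\qquad\partial_tU(0,\cdot)=f
\end{equation}
has an analytic solution that vanishes for $x\in\Gamma$.
\end{lemma}

\begin{proof}
A solution of a strongly elliptic system with analytic coefficients, with zero Dirichlet data on an analytic piece of the boundary, is analytic up to that piece \cite{MN}. This applies to $F$.

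By \eqref{gev} and elliptic regularity, each $\partial^\alpha F(0,\bar x)$ is a continuous linear function of $(w^0,h)$. Hence the sets
$$\{(w^0,h):\ |\partial^\alpha F(0,\bar x)|\leqslant j^{|\alpha|+1}\alpha!\ \text{ for all }\alpha\},\qquad j\geqslant1,$$
are closed, convex and symmetric, and they cover the space of data. By Baire's theorem, one of them is a neighborhood of $0$. So $F$ extends holomorphically to a neighborhood of $(0,\bar x)$ which is independent of the data. Since $F$ is even in $s$, the function $U(t,x)=\int_0^tF(i\sigma,x)\,d\sigma$ has the required properties.
\end{proof}

We will test \eqref{U} against solutions of Goursat problems for $\Box=\partial_t^2-\Delta-V^\top$, depending on a parameter $\theta$. The scalar case of the next lemma is in \cite[Section 5.1]{H}.

\begin{lemma}\label{goursat}
Assume (H) and let $\bar x\in\Gamma$. Let $p,q$ be analytic functions of $(\theta,t,x)$ near $o=(0,0,\bar x)$, vanishing at $o$, such that
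$$(\partial_tp)^2-|\nabla p|^2\equiv0,\qquad(\partial_tp\,\partial_tq-\nabla p\cdot\nabla q)(o)\neq0.$$
For every analytic $\R^n$-valued germ $\varphi$ at $o$, there is an analytic germ $Z$ such that $\Box Z=0$ and $Z-\varphi$ is divisible by $pq$.
\end{lemma}

\begin{proof}
The differentials of $p$ and $q$ are independent, so we can choose coordinates $(p,q,y)$ centered at $o$. In these coordinates, $\Box$ has no $\partial_p^2$ term, and the coefficient of $\partial_p\partial_q$ is a nonvanishing scalar. Let $J$ denote integration from $0$ in both $p$ and $q$, and look for $Z=\varphi+JG$. The equation becomes
$$G=\sum_\alpha c_\alpha\partial^\alpha JG+G_0,$$
with $c_\alpha,G_0$ analytic, $|\alpha|\leqslant2$ and $\partial^\alpha\notin\{\partial_p^2,\partial_p\partial_q\}$.

For $\Lambda$ large, put $\lambda=(\Lambda^3,\Lambda^2,\Lambda,\dots,\Lambda)$, and consider the Banach space of germs with finite norm
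$$\|G\|=\sup_\gamma\frac{|\partial^\gamma G(0)|}{\lambda^\gamma|\gamma|!}.$$
For the above $\alpha$, the operator $\partial^\alpha J$ has norm at most $\lambda^\alpha/\Lambda^5\leqslant1/\Lambda$. For $\Lambda$ large, $\|G_0\|$ is finite and $|\partial^\gamma c_\alpha(0)|\leqslant M2^{-|\gamma|}\lambda^\gamma|\gamma|!$, with $M$ independent of $\Lambda$. By Leibniz' formula, multiplication by $c_\alpha$ then has norm at most $2M$. The contraction principle applies for $\Lambda$ large.
\end{proof}

The elements of $\Y$ are $E$-valued, yet they satisfy all $n$ components of the boundary conditions $L^kf=0$. We now show that $\Y$ can be dense only if the components along $E^\perp$ are redundant. Traces are not continuous on $L^2$, so this does not follow from a passage to the limit.

\begin{lemma}\label{key}
Assume (H) and that $\Y$ is dense in $L^2(\Omega;E)$. Let $f$ be any $E$-valued function analytic near $\Gamma$, and let $k\geqslant0$. Then
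\begin{equation}\label{formal}
L^jf|_\Gamma=0\ \text{ for all }j<k\quad\Longrightarrow\quad QL^kf|_\Gamma=0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\bar x\in\Gamma$ and $e'\in E^\perp$.

\emph{Step 1: two waves.} By the Cauchy--Kovalevskaya theorem, there are analytic functions $\Phi_\pm$ near $\bar x$ such that
$$|\nabla\Phi_\pm|=1,\qquad\Phi_\pm=|x-\bar x|^2\ \text{ on }\Gamma,\qquad\nabla\Phi_\pm(\bar x)=\pm\nu.$$
Put $p_\pm=\theta-t-\Phi_\pm$. Lemma \ref{goursat} with $(p,q,\varphi)=(p_-,t,p_-e')$ gives a solution $Z_-=p_-a_-$ of $\Box Z_-=0$, with $a_-$ analytic and $a_-=e'$ for $t=0$. The same lemma with $(p_+,\rho,p_+a_-)$ gives a solution $Z_+=p_+a_+$, with $a_+=a_-$ for $\rho=0$. Thus $Z_+=Z_-$ for $\rho=0$, and
$$g=\partial_\rho Z_--\partial_\rho Z_+\quad\text{satisfies}\quad g(o)=2e'.$$

For small $\theta>0$, consider, in a fixed small neighborhood of $(0,\bar x)$, the sets
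$$\mathcal K^\pm_\theta=\{\pm\rho>0,\ 0<t<\theta-\Phi_\pm(x)\},\qquad\Sigma_\theta=\{x\in\Gamma,\ 0<t<\theta-|x-\bar x|^2\}.$$
They shrink to $(0,\bar x)$ as $\theta\to0$, because $\Phi_\pm\geqslant|x'-\bar x|^2+|\rho|/2$ for $\pm\rho\geqslant0$. Define $\psi_\theta(x)=Z_\pm(\theta,0,x)$ on $\{\pm\rho>0,\ \Phi_\pm<\theta\}$, and $\psi_\theta=0$ elsewhere. This function is bounded, and it is parallel to $e'$ outside $\overline\Omega$.

\emph{Step 2: an identity.} Let $U$ be a smooth solution of \eqref{U} near the closures of $\mathcal K_\theta^\pm$, for some datum $f$. Then
$$\partial_t(\partial_tU\cdot Z_\pm-U\cdot\partial_tZ_\pm)-\sum_i\partial_i(\partial_iU\cdot Z_\pm-U\cdot\partial_iZ_\pm)=0.$$
Integrate over $\mathcal K^\pm_\theta$. On the face $p_\pm=0$ we have $Z_\pm=0$, and the flux is a multiple of $(U\cdot a_\pm)((\partial_tp_\pm)^2-|\nabla p_\pm|^2)=0$. When the two identities are added, the terms containing $\partial_\rho U$ cancel on $\Sigma_\theta$. What remains is
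\begin{equation}\label{green}
\int_{\R^d}f\cdot\psi_\theta\,dx=\int_{\Sigma_\theta}U\cdot g.
\end{equation}

\emph{Step 3: use of density.} By Lemma \ref{wave}, there is $\theta_0>0$ such that \eqref{green} holds for all $\theta<\theta_0$ and all $f\in\Y$, with zero right-hand side. The analytic extension of such an $f$ is $E$-valued, so the exterior of $\Omega$ does not contribute to the left-hand side. Hence $\psi_\theta|_\Omega$ is orthogonal to $\Y$. By density, $P\psi_\theta=0$ in $\Omega$, and therefore almost everywhere in $\R^d$.

Now let $f$ be as in \eqref{formal}. The series $U=\sum_jt^{2j+1}L^jf/(2j+1)!$ converges near $(0,\bar x)$ and solves \eqref{U}, by the Cauchy--Kovalevskaya theorem. Since $f$ is $E$-valued, \eqref{green} gives, as $\theta\to0$,
$$0=\int_{\Sigma_\theta}U\cdot g=\big(2e'\cdot L^kf(\bar x)+o(1)\big)\int_{\Sigma_\theta}\frac{t^{2k+1}}{(2k+1)!}.$$
So $e'\cdot L^kf(\bar x)=0$ for all $e'\in E^\perp$ and $\bar x\in\Gamma$.
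\end{proof}

The next lemma converts \eqref{formal} into a symmetry of the coefficients. Its proof is algebraic: all series in it are formal.

\begin{lemma}\label{sym}
Assume (H) and the conclusion of Lemma \ref{key}. Let $k\geqslant0$ be such that $QW_iP=0$ near $\Gamma$ for all $i<k$, and set $N=QW_kP$. Then, for all $x\in\Gamma$ and $l\geqslant1$, the polynomial $\xi\mapsto(\xi\cdot\nabla)^lN(x)$ is invariant under the reflection $\xi\mapsto\xi-2(\xi\cdot\nu(x))\nu(x)$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the ring of analytic functions on $\Gamma$. Differential operators with analytic coefficients act on $\mathcal O[[t,\rho]]$ through their Taylor expansions in $\rho$.

\emph{Step 1: formal solutions.} We claim that, for $v\in\mathcal O[[t,\rho]]^n$,
\begin{equation}\label{formal2}
\partial_tv=\Delta v+Wv,\quad Qv|_{t=0}=0,\quad Pv|_\Gamma=0\quad\Longrightarrow\quad v|_\Gamma=0.
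\end{equation}
Indeed, $e^{tV_0}v=\sum_jt^jL^jf/j!$ with $f=v|_{t=0}$. If $v|_\Gamma\neq0$, its first nonzero coefficient in $t$ is the first nonzero $L^jf|_\Gamma/j!$. This coefficient is annihilated by $P$. It is also annihilated by $Q$, by \eqref{formal} applied to the truncation of $f$ at degree $2j$ in $\rho$. This contradiction proves \eqref{formal2}.

\emph{Step 2: reduction to the uncoupled heat equation.} Define matrix-valued series $A_j(x,\xi)=\sum_\alpha A_{j,\alpha}(x)\xi^\alpha$ by $A_0=I$ and
\begin{equation}\label{transport}
(j+\xi\cdot\nabla_\xi-2\xi\cdot\nabla_x)A_j=\Delta_xA_{j-1}+\sum_{i=0}^{j-1}W_iA_{j-1-i},\qquad j\geqslant1.
\end{equation}
Each equation has a unique solution, found degree by degree in $\xi$. If $u\in\mathcal O[[t,\rho]]^n$ satisfies $\partial_tu=\Delta u$, termwise differentiation and \eqref{transport} show that
$$\mathbf Au=\sum_{j,\alpha}t^{j+|\alpha|}A_{j,\alpha}\,\partial_x^\alpha u$$
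solves $\partial_tv=\Delta v+Wv$. Here $\partial_x^\alpha$ are Cartesian derivatives. Moreover $\mathbf Au=u$ for $t=0$.

Multiply \eqref{transport} by $Q$ on the left and by $P$ on the right. By induction, $QA_jP=0$ for $j\leqslant k$. For $j=k+1$ the right-hand side reduces to $N$, whence
\begin{equation}\label{Ak}
QA_{k+1}P=\sum_{l\geqslant0}\frac{k!}{(k+1+l)!}(2\xi\cdot\nabla)^lN.
\end{equation}
Write $\xi=\eta+\zeta\nu$, with $\eta$ tangent to $\Gamma$. We have to show that \eqref{Ak} is even in $\zeta$ at the points of $\Gamma$. We denote by $\zeta\,n_\alpha(\eta,\zeta^2)$ the part of $(\eta+\zeta\nu)^\alpha$ which is odd in $\zeta$.

\emph{Step 3: traces of $\mathbf Au$.} A formal solution of $\partial_tu=\Delta u$ is determined by $u|_\Gamma$ and $\partial_\rho u|_\Gamma$, which can be chosen freely in $\mathcal O[[t]]^n$. Using the equation repeatedly to eliminate $\partial_\rho^2$, we obtain
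$$\partial_x^\alpha u|_\Gamma=D^0_\alpha(u|_\Gamma)+D^1_\alpha(\partial_\rho u|_\Gamma),$$
where $D^i_\alpha$ is a scalar differential operator in $(t,x')$ with coefficients in $\mathcal O$. Give weight $1$ to space derivatives and weight $2$ to $\partial_t$. Then $D^i_\alpha$ has weight at most $|\alpha|-i$. Since commutators lower the weight, $D^1_\alpha$ equals $n_\alpha(\nabla_\Gamma,\partial_t-\Delta_\Gamma)$ up to terms of weight less than $|\alpha|-1$.

Fix $\beta\in\mathcal O$ and let $\mathcal S=\mathcal O[[t,s]]$. For $c\in\mathcal S$ and $m\in\mathbb N$, put
$$[c]_m=t^me^{m\beta}c(t,mt)\in\mathcal O[[t]].$$
If $[c]_m=0$ for all $m$, then $c=0$, because the coefficients of $c(t,mt)$ are polynomials in $m$. We have
\begin{equation}\label{rules}
t\partial_{x'_j}[c]_m=\big[(s\,\partial_{x'_j}\beta+t\partial_{x'_j})c\big]_m,\qquad t^2\partial_t[c]_m=\big[(s+t^2\partial_t+ts\partial_s)c\big]_m.
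\end{equation}
The operator $t^{|\alpha|-i}D^i_\alpha$ is an $\mathcal O$-linear combination of products of at least $(|\alpha|-i)/2$ factors taken among $t$, $t\partial_{x'_j}$ and $t^2\partial_t$. By \eqref{rules}, there is an operator $\mathcal D^i_\alpha$ on $\mathcal S$, independent of $m$, such that
$$t^{|\alpha|-i}D^i_\alpha[c]_m=[\mathcal D^i_\alpha c]_m.$$
It preserves each ideal $t^j\mathcal S$, and it raises the order of vanishing in $(t,s)$ by at least $(|\alpha|-1)/2$. Terms of lower weight carry a spare factor $t$, so
\begin{equation}\label{symbol}
\mathcal D^1_\alpha c\equiv n_\alpha\big(s\nabla_\Gamma\beta,\ s-s^2|\nabla_\Gamma\beta|^2\big)\,c\pmod{t\mathcal S}.
\end{equation}
The sums $\mathcal D^i=\sum_{j\geqslant1}\sum_\alpha t^jA_{j,\alpha}|_\Gamma\,\mathcal D^i_\alpha$ are therefore well defined on $\mathcal S^n$, and they map $t^j\mathcal S^n$ into $t^{j+1}\mathcal S^n$. If $u_m$ is the formal heat solution with $u_m|_\Gamma=[c_0]_m$ and $\partial_\rho u_m|_\Gamma=[c_1]_m$, then
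$$\mathbf Au_m|_\Gamma=[c_0+\mathcal D^0c_0+t\mathcal D^1c_1]_m.$$

\emph{Step 4: choice of the Cauchy data.} Take for $c_1$ a constant vector $e\in E$. A Neumann series gives an $E$-valued $c_0\in t^2\mathcal S^n$ such that
$$c_0+P\mathcal D^0c_0=-tP\mathcal D^1e.$$
Then $u_m$ is $E$-valued and $P\mathbf Au_m|_\Gamma=0$. Applying \eqref{formal2} for every $m$, we get
$$Q\mathcal D^0c_0+tQ\mathcal D^1e=0.$$
Since $QA_jP=0$ for $j\leqslant k$, the first term lies in $t^{k+3}\mathcal S^n$. Fix $x\in\Gamma$, and consider the series $G(\eta,\mu)=\sum_\alpha n_\alpha(\eta,\mu)QA_{k+1,\alpha}(x)e$, which does not depend on $\beta$. By \eqref{symbol}, the coefficient of $t^{k+2}$ yields
$$G(s\eta,s-s^2|\eta|^2)=0,\qquad\eta=\nabla_\Gamma\beta(x).$$
As $\beta$ varies, $\eta$ describes the tangent space. Suppose that $G\neq0$, and let $G_*$ be its nonzero homogeneous part of lowest degree $l$. The coefficient of $s^l$ gives $G_*(\eta,1)=0$ for all $\eta$, so $G_*=0$, a contradiction. Hence $G=0$ for every $e\in E$, which means that \eqref{Ak} is even in $\zeta$.
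\end{proof}

Curvature is used only in the last lemma.

\begin{lemma}\label{curv}
Assume (H). A function $N$ which is analytic near $\Gamma$ and has the symmetry stated in Lemma \ref{sym} is constant near $x_0$.
\end{lemma}

\begin{proof}
We may take $N$ scalar. By the symmetry, at each point of $\Gamma$, the form $D^lN$ vanishes on any list made of tangent vectors and an odd number of copies of $\nu$. We show by induction that $D^lN=0$ on $\Gamma$ for all $l\geqslant1$.

First, $\nabla N\cdot\nu=0$ on $\Gamma$. Differentiating along a tangent vector $\tau$ gives $\nabla N\cdot\partial_\tau\nu=-D^2N(\tau,\nu)=0$. The map $\tau\mapsto\partial_\tau\nu$ is an automorphism of the tangent space, so $\nabla N=0$ on $\Gamma$.

Let $l\geqslant2$ and assume that $D^{l-1}N=0$ on $\Gamma$. Then $D^lN=c\,\nu^{\otimes l}$ on $\Gamma$ for some function $c$. If $l$ is odd, $c=0$. If $l$ is even, differentiate along $\tau$ and evaluate on $(\tau',\nu,\dots,\nu)$, with $\tau'$ tangent. There are $l-1$ copies of $\nu$, so
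$$0=D^{l+1}N(\tau,\tau',\nu,\dots,\nu)=c\;\partial_\tau\nu\cdot\tau'.$$
Since $d\geqslant2$ and the principal curvatures are nonzero, $c=0$ again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We begin with the equivalence of (ii) and (iii). By \eqref{W} and the Cayley--Hamilton theorem for $\operatorname{ad}_{V_0}$, (iii) means that
\begin{equation}\label{WE}
W(t,x)E\subset E\qquad\text{for all }t\in\R,\ x\in\Omega.
\end{equation}
Letting $x\to x_0$, we see that (ii) means that $M(t,x)=e^{-tV_0}e^{tV(x)}$ preserves $E$. Since $\partial_tM=WM$ and $M(0,x)=I$, this is equivalent to \eqref{WE}.

Next, assume (i). Suppose that $QW_iP=0$ in $\Omega$ for all $i<k$. By Lemmas \ref{key}, \ref{sym} and \ref{curv}, $QW_kP$ is constant near $x_0$. It vanishes at $x_0$, so it vanishes in $\Omega$ by analyticity. Induction on $k$ gives (iii).

Now assume \eqref{WE}. We prove that
\begin{equation}\label{dense}
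X_\tau=\mathcal R(S(\tau))\cap L^2(\Omega;E)\quad\text{is dense in }L^2(\Omega;E)\text{ for every }\tau>0.
\end{equation}
This implies (i), as $X_T\subset\Y$. Let $g\in L^2(\Omega;E)$ and $\sigma>0$. The function $v(t)=e^{(\sigma-t)V_0}S(t)e^{-\sigma V_0}g$ solves $\partial_tv=\Delta v+W(t-\sigma,x)v$, with $v(0)=g$. By \eqref{WE}, $Qv$ solves a closed linear system with zero initial datum, so $Qv=0$. Hence $f_\sigma=v(\sigma)=S(\sigma)e^{-\sigma V_0}g$ belongs to $X_\tau$ for $\sigma\geqslant\tau$. If $\psi\in L^2(\Omega;E)$ is orthogonal to $X_\tau$, the analytic function $\sigma\mapsto\langle f_\sigma,\psi\rangle$ vanishes on $(0,\infty)$. Letting $\sigma\to0$ gives $\langle g,\psi\rangle=0$. Thus $\psi=0$, and \eqref{dense} follows.

Assertion (a) and the direct implication in (b) now follow from Proposition \ref{nec}. For the converse in (b), put $\tau=T/2$. By \eqref{dense}, choose $g$ such that $S(\tau)g\in X_\tau$ and $\|S(\tau)g-w^T\|\leqslant\varepsilon/2$. Partial null-controllability at time $\tau$ is an inclusion between the ranges of two bounded operators. By Douglas' theorem \cite{D}, the control can therefore be chosen as a bounded linear function of the initial datum. So any datum $g'$ can be steered in time $\tau$ to an $E$-valued state of norm at most $C\|g'\|$. By approximate controllability, steer $w^0$ in time $\tau$ to $g+g'$ with $C\|g'\|\leqslant\varepsilon/2$. On $(\tau,T)$, use the control associated with $g'$. The final state meets both requirements of Goal \ref{goal}.
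\end{proof}

We shall use the following case of the theorem of Gonz\'alez-Burgos and de Teresa \cite{GT} on cascade systems.

\begin{itemize}
\item[(C)] Let $n=2$, $B=(1,0)^\top$, and let $V=(a_{ij})$ be bounded. If $a_{21}$ or $-a_{21}$ has a positive lower bound on a nonempty open subset of $\omega$, then \eqref{sys} is null-controllable at every positive time.
\end{itemize}

The geometric part of (H) cannot be dropped. The next example covers dimension one, flat uncontrolled boundaries, and control regions that surround the whole boundary.

\begin{proposition}\label{sharp}
Let $d\geqslant1$ and $\Omega\subset\{x_1>0\}$. Let $\Sigma$ be the closure of $\partial\Omega\cap\{x_1>0\}$, and let $\omega=\{x\in\Omega:\operatorname{dist}(x,\Sigma)<\delta\}$ with $\delta>0$. Take
$$V=\begin{pmatrix}0&0\\x_1^2&0\end{pmatrix},\qquad B=I,\qquad E=\R\times\{0\}.$$
Then Goal \ref{goal} holds at every positive time, although $e^{tV(x)}E$ depends on $x$ for $t\neq0$.
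\end{proposition}

\begin{proof}
Let $y$ be a polynomial which is odd in $x_1$. Then $L^k(y,0)=0$ for large $k$, so $\tilde w=\sum_k(t-T)^kL^k(y,0)/k!$ is a polynomial solution of $\partial_t\tilde w=L\tilde w$, odd in $x_1$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $0$ near $\Sigma$, and equal to $1$ at distance at least $\delta'<\delta$ from $\Sigma$. Then $\chi\tilde w$ is a controlled trajectory, so $(\chi y,0)\in\Y$. Such polynomials $y$ are dense in $L^2(\Omega)$, and $\delta'$ is arbitrarily small. Hence $\Y$ is dense, and we conclude by (C) and Proposition \ref{nec}.
\end{proof}

When $E$ is a line, the criterion is particularly simple. This includes synchronization with an approximately prescribed common profile, for which $E=\R(1,\dots,1)$.

\begin{proposition}\label{line}
Assume (H) and let $E=\R e$ with $e\neq0$. Condition (ii) of Theorem \ref{th:main} holds if and only if, for every $x\in\Omega$, the matrix $V(x)-V_0$ acts as a scalar on $\operatorname{span}(e,V_0e,\dots,V_0^{n-1}e)$.
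\end{proposition}

\begin{proof}
Condition \eqref{WE} says that $e^{tV_0}e$ is an eigenvector of $V(x)-V_0$ for every $t$. The eigenvalue is continuous in $t$ and lies in a finite set, so it does not depend on $t$. The vectors $e^{tV_0}e$ span the stated subspace.
\end{proof}

The failure of Goal \ref{goal} is often as severe as possible: the exact requirement forces \emph{all} the components to vanish. The next result does not use (H) and holds in every dimension. When $\dim E\leqslant n/2$, its injectivity assumption is satisfied by an open dense set of smooth $V$.

\begin{proposition}\label{collapse}
Assume that $\partial\Omega$ and $V$ are $C^\infty$ near a point $\bar x\in\partial\Omega\setminus\overline\omega$, and that $Q\,\partial_\nu V(\bar x)$ is injective on $E$. Let $\Omega'$ be the component of $\Omega\setminus\overline\omega$ adjacent to $\bar x$. Then every solution of \eqref{sys} with $Qw(T)=0$ satisfies $w(T)=0$ in $\Omega'$.
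\end{proposition}

\begin{proof}
Put $N=QVP$. Let $\Gamma$ be a small piece of $\partial\Omega$ around $\bar x$ on which $\partial_\nu N$ is injective on $E$, and keep the notation $(x',\rho)$. Set
$$f=w(T),\qquad f_j=L^jf,\qquad y_j=Pf_j,\qquad z_j=Qf_j.$$
By Lemma \ref{lift} and elliptic regularity, these functions are smooth up to $\Gamma$ and vanish there. Below, $O(\rho^j)$ denotes a smooth multiple of $\rho^j$.

We first show that $f$ vanishes to infinite order on $\Gamma$. Otherwise $f=\rho^le(x')+O(\rho^{l+1})$, where $e\not\equiv0$ is $E$-valued. For $2j\leqslant l$,
$$f_j=\frac{l!}{(l-2j)!}\rho^{l-2j}e+O(\rho^{l-2j+1}).$$
As $f_j|_\Gamma=0$, the integer $l$ is odd, say $l=2m+1$. From $z_0=0$ and
$$z_{j+1}=\Delta z_j+Ny_j+QVz_j,\qquad y_{j+1}=\Delta y_j+PVf_j,$$
we get $z_j=O(\rho^{l+2-2j})$ for $j\leqslant m+1$. The functions $r_j=z_j-jNy_{j-1}$ therefore satisfy $r_1=0$ and
$$r_{j+1}=\Delta r_j+2j\sum_i\partial_iN\,\partial_iy_{j-1}+O(\rho^{l+2-2j}),\qquad1\leqslant j\leqslant m+1.$$
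By induction, for $1\leqslant j\leqslant m+2$,
$$r_j=j(j-1)\frac{l!}{(l+3-2j)!}\,\rho^{l+3-2j}(\partial_\nu N)e+O(\rho^{l+4-2j}).$$
Since $r_{m+2}|_\Gamma=0$, we find $(\partial_\nu N)e=0$ on $\Gamma$, a contradiction.

All the $f_j$ thus vanish to infinite order on $\Gamma$. The function $F$ of Lemma \ref{lift}, extended by $0$ across $\Gamma$, is then an $H^2_{\rm loc}$ solution of $|\Delta_{s,x}F|\leqslant C|F|$ near $(0,\bar x)$. On a connected open set, such a function is zero as soon as it vanishes on a nonempty open subset \cite{A}. So $f=0$ near $\bar x$. The same argument at interior points shows that the open set of points near which $f$ vanishes is closed in $\Omega'$. It is therefore equal to $\Omega'$.
\end{proof}

\section{An example: two coupled heat equations with one control}

Consider
\begin{equation}\label{yz}
\left\{\begin{array}{rcll}
\partial_ty-\Delta y&=&a_{11}(x)y+a_{12}(x)z+\mathbf 1_\omega h&\text{in }(0,T)\times\Omega,\\
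\partial_tz-\Delta z&=&a_{21}(x)y+a_{22}(x)z&\text{in }(0,T)\times\Omega,\\
y=z&=&0&\text{on }(0,T)\times\partial\Omega,
\end{array}\right.
\end{equation}
with arbitrary initial data in $L^2(\Omega)^2$. There are two mixed problems, depending on which component is brought to rest.

\begin{proposition}\label{two}
Assume (H) and $a_{21}\not\equiv0$, and let $T>0$. Then \eqref{yz} is null-controllable and approximately controllable at time $T$. Moreover:
\begin{itemize}
\item[(1)] One can always achieve $z(T)=0$ with $y(T)$ arbitrarily close to any target if and only if $a_{12}$, $a_{21}$ and $a_{11}-a_{22}$ are constant.
\item[(2)] One can always achieve $y(T)=0$ with $z(T)$ arbitrarily close to any target if and only if either these three functions are constant or $a_{12}\equiv0$.
\end{itemize}
\end{proposition}

\begin{proof}
By analyticity, $a_{21}$ does not vanish identically on $\omega$, so (C) gives null-controllability. Approximate controllability follows because $S(T)$ has dense range.

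For (1), apply Theorem \ref{th:main}(a) and Proposition \ref{line} with $e=(1,0)$. If $a_{21}(x_0)=0$, the span of $e$ and $V_0e$ is $\R e$, and the condition would force $a_{21}\equiv0$, which is excluded. Otherwise the span is $\R^2$, and the condition says that $V-V_0$ is scalar. The argument for (2) is the same with $e=(0,1)$, except that the case $a_{12}\equiv0$ is allowed.
\end{proof}

\begin{remark}
The system of \cite[Section 3]{L} has $a_{21}=1$ and all other coefficients zero, and it has the mixed property in (2). This property is unstable. Let $\Omega$ be a ball, $\omega$ a smaller concentric ball, and add the coefficient $a_{12}=\delta x_1$, with $\delta\neq0$ arbitrarily small. The system remains null-controllable and approximately controllable. But by Proposition \ref{collapse}, $y(T)=0$ now forces $z(T)=0$ outside $\overline\omega$.
\end{remark}

For the cascade system, analyticity of the coupling outside a null set of the uncontrolled region is itself a consequence of the mixed property. The next result holds in every dimension and does not use (H).

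\begin{proposition}\label{rough}
In \eqref{yz}, let $a_{11}=a_{12}=a_{22}=0$ and $a_{21}=a\in L^\infty(\Omega)$. If a solution satisfies $z(T)=0$, then $a$ agrees almost everywhere with an analytic function on the open set $\{x\in\Omega\setminus\overline\omega:\ y(T,x)\neq0\}$. In particular, if Goal \ref{goal} holds with $E=\R\times\{0\}$, then $a$ has a representative which is analytic on an open subset of full measure of $\Omega\setminus\overline\omega$.
\end{proposition}

\begin{proof}
Write $L^kw(T)=(y_k,z_k)$ in $\Omega\setminus\overline\omega$. The first component of the function $F$ of Lemma \ref{lift} is harmonic, so it is analytic, and so is $y_0$. Since $z_0=0$, we have $z_1=ay_0$. Near a point where $y_0\neq0$, this allows us to eliminate $a$:
\begin{equation}\label{zk}
\Delta z_k=z_{k+1}-b_kz_1,\qquad b_k=y_k/y_0,\qquad k\geqslant1.
\end{equation}
By \eqref{gev} and Cauchy's estimates, there are $K\geqslant1$ and a ball $\mathbb B_R$ around this point, with $R\leqslant1$, on which
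$$\|z_k\|_{H^1}\leqslant K^{2k}(2k)!,\qquad|\partial^\alpha b_k|\leqslant K^{|\alpha|+2k}(|\alpha|+2k)!,\qquad k\geqslant1.$$
Elliptic regularity in \eqref{zk} shows that all the $z_k$ are smooth. We now use the method of nested balls of \cite{MN}. Set
$$M_j=\sup\left\{\frac{\sigma^{j+2k}\|\partial^\alpha z_k\|_{L^2(\mathbb B_{R-\sigma})}}{K^{2k}(j+2k)!}:\ |\alpha|=j,\ k\geqslant1,\ 0<\sigma<R\right\}.$$
The numbers $M_0$ and $M_1$ are finite. Let $|\alpha|=j$, $l=j+2k+2$ and $\sigma'=\sigma(1-1/l)$, so that $(\sigma/\sigma')^l\leqslant4$. Apply to $u=\partial^\alpha z_k$ the interior estimate
$$\|D^2u\|_{L^2(\mathbb B_{R-\sigma})}\leqslant C\Big(\|\Delta u\|_{L^2(\mathbb B_{R-\sigma'})}+\frac{l^2}{\sigma^2}\|u\|_{L^2(\mathbb B_{R-\sigma'})}\Big),$$
use \eqref{zk}, and multiply by $\sigma^l/(K^{2k}l!)$. The terms $\partial^\alpha z_{k+1}$ and $l^2\sigma^{-2}u$ contribute at most $4K^2M_j$ and $8M_j$. By Leibniz' formula and the inequality $\binom ji(i+2k)!\,(j-i+2)!\leqslant l!$, the term $\partial^\alpha(b_kz_1)$ contributes at most $4K^2\sum_{i\leqslant j}K^iM_{j-i}$. Therefore
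$$M_{j+2}\leqslant C'\sum_{i=0}^jK^iM_{j-i},$$
with $C'$ independent of $j$. By induction, $M_j\leqslant\Lambda^{j+1}$ for $\Lambda$ large enough. Hence $z_1$ is analytic, and so is $a=z_1/y_0$.

If Goal \ref{goal} holds, then for each component of $\Omega\setminus\overline\omega$ we can choose a solution for which $y_0$ is not identically zero there. Its zero set in that component is closed and has measure zero.
\end{proof}

\section{Further comments and open problems}

\paragraph{Size of the obstruction.} Under (H), if condition (ii) fails, the closure of $\Y$ has infinite codimension in $L^2(\Omega;E)$. Indeed, density was used only to show that $P\psi_\theta=0$, and $\Gamma$ can be taken arbitrarily small. So the orthogonal complement of $\Y$ contains nonzero functions supported in arbitrarily small neighborhoods of $x_0$, which is impossible for a finite-dimensional subspace of $L^2$.

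\paragraph{Non-analytic data.} Propositions \ref{collapse} and \ref{rough} are obstructions, not characterizations. We do not know whether Theorem \ref{th:main} remains true when $V$ or the uncontrolled boundary is merely smooth. Our proof of Lemma \ref{key} relies on the continuation of final states across $\Gamma$.

\paragraph{Flat boundaries and dimension one.} The proofs of Lemmas \ref{key} and \ref{sym} do not use curvature. For an uncontrolled flat piece across which $V$ is analytic, they show that Goal \ref{goal} forces $QVP$ to be locally even with respect to that piece, as in Proposition \ref{sharp}. A complete criterion in this case is left open.

\paragraph{Other systems.} We have not treated unequal diffusion coefficients, first-order couplings, or the case where a third group of components is left free at the final time. With unequal diffusion coefficients, the waves of Lemma \ref{key} would travel at several speeds, and we expect a different algebraic condition.

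\end{document}
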